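\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\renewcommand\labelenumi{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\disp}{\operatorname{disp}}

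\title{SPHARMA approximations in law and tests of linearity\\ for functional time series on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$-variate sphere-cross-time random fields with multipoles $\ell\ge\ell_0$. We ask which of them are limits in law of spherical autoregressive-moving average (SPHARMA) processes with independent isotropic innovations, and whether this can be decided from data. For $\ell_0\ge1$ we determine all the limits. For real-valued time series, Bickel and B\"uhlmann showed that linearity cannot be tested consistently, however long the record. We prove that rotational symmetry removes this obstruction exactly when $k\le2\ell_0$, a condition met by every scalar field once its spatial average is subtracted. In this range there is a test which has level $\alpha$ at every sample size, over all orders, coefficients and innovation laws, and which is consistent against every stationary, ergodic, isotropic field of finite variance that is not a limit. For $k>2\ell_0$ and $\alpha<1/e$ no such test exists. The positive result comes from a finite-sample inequality: under the null hypothesis, the anisotropy of the sample covariance controls the distance of the empirical law from the set of limits, however long the memory of the process.

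\medskip
\noindent\textit{Keywords:} time-varying spherical random fields, spherical functional ARMA, closure of linear processes, linearity tests, infinite divisibility, self-normalization\newline
\textit{MSC 2020 subject classifications}: primary 62M10; secondary 62M40, 62G10, 60G60, 60E07.
\end{abstract}

\section{Introduction}

Spherical functional autoregressions were proposed in \cite{cm,cdv} as models for data observed on the globe over time. Caponera \cite{cap} extended them to the SPHARMA class and studied its scope. She showed that, when the autocovariances are summable, the spectral density operator of an isotropic stationary field can be approximated uniformly within this class. For purely non-deterministic fields she also gave mean-square approximations driven by uncorrelated innovations.

These results concern second moments. Simulation, resampling and the limit theory of \cite{cm} use more, namely innovations that are \emph{independent} over time. Two questions then arise. Which fields can such models reproduce in law? And can the data tell us that no model of the class is adequate, whatever its order?

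For real-valued series the second question has a well-known negative answer. Bickel and B\"uhlmann \cite{bb96,bb97} found that the closure of the moving averages contains the sum of a Poisson number of independent copies of any stationary process. With probability $1/e$ that number is one. Hence a test that is valid for all linear processes, at a conventional level, cannot be consistent against any stationary alternative. The tests in use accordingly work under restrictions on the null hypothesis. This applies to the bispectral tests of \cite{srg,hinich}, reviewed in \cite{bmp}, and to the recent specification tests for functional ARMA models in \cite{cdz}, which prescribe the orders and assume moment and short-range dependence conditions.

We show that the answer changes on the sphere. Consider fields with $k$ components and multipoles $\ell\ge\ell_0$, and let $\cC$ be the closure in law of the SPHARMA processes with independent isotropic innovations. For $\ell_0\ge1$, Theorem \ref{th:closure} describes $\cC$ completely. Our main result, Theorem \ref{th:test}, is a dichotomy. If $k\le2\ell_0$, a single test has finite-sample level $\alpha$ on all of $\cC$ and is consistent against every stationary, ergodic, isotropic field of finite variance outside $\cC$. No bound is placed on the orders, the memory or the tails of the null model. If $k>2\ell_0$, the obstruction of Bickel and B\"uhlmann persists; their setting corresponds to $k=1$, $\ell_0=0$.

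The reason is geometric. A linear model imitates a nonlinear one by storing a long path in its filter and releasing it with a rare large innovation. An isotropic filter can change the amplitude of each multipole of that innovation, but it cannot turn it. At multipole $\ell$ the response therefore stays in $k$ of the $2\ell+1$ available directions, and for $k\le2\ell$ this shows in the sample covariance. The work lies in proving that other innovations are unlikely to cancel this trace, and that in its absence time averages behave as they would under a law in $\cC$. Theorem \ref{th:ineq} does both, uniformly over the class.

For a Gaussian field the $2\ell+1$ coefficient series of a multipole are independent replicates, and their dispersion gives error bars in the manner of \cite{im}. Independence of the coefficients essentially forces Gaussianity \cite{bm}, so this device is not available here, and Theorem \ref{th:ineq} may be read as a substitute for it. It also yields a test for a change in law that needs no estimate of a long-run variance (Corollary \ref{cor:change}). The spherical CUSUM test of \cite{cmv} addresses a different problem, changes in the mean, asymptotically and under summability of all cumulants.

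\paragraph{Plan of the paper.} Section \ref{sec:harm} fixes the harmonic setting and Section \ref{sec:arma} defines the models. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}.

\paragraph{Notation.} We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and finite arrays of matrices. For a symmetric $d\times d$ matrix $S$, its traceless part is $S^\circ=S-d^{-1}(\tr S)I$. Haar probability on $SO(3)$ is $dg$. An interval is a set of consecutive integers, and its length is its cardinality.

\section{Harmonic coefficients and isotropy in law}\label{sec:harm}

Fix integers $k\ge1$ and $\ell_0\ge0$, and a real orthonormal basis $\{Y_{\ell,m}\}$ of spherical harmonics. Let $T(x,t)$, $(x,t)\in\mathbb S^2\times\Z$, take values in the row vectors of length $k$. We represent it by the matrices
\[
X_\ell(t)=\Big(\int_{\mathbb S^2}T(x,t)Y_{\ell,m}(x)\,dx\Big)_{m=-\ell,\dots,\ell}\in E_\ell:=\R^{(2\ell+1)\times k},\qquad \ell\ge\ell_0 .
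\]
Lower multipoles are discarded; taking $\ell_0=1$ amounts to subtracting the spatial average at each time. From now on a \emph{path} is a point of $(\prod_{\ell\ge\ell_0}E_\ell)^\Z$ and a \emph{field} is a random path. Convergence in law refers to the product topology, that is, to finite sets of coefficients. A path is \emph{band-limited} if it vanishes beyond some multipole.

A rotation acts by $(gX)_\ell(t)=D_\ell(g)X_\ell(t)$, where the real Wigner matrix $D_\ell(g)$ is orthogonal. We need the following standard facts \cite{mp}. The entries of $D_\ell$ along the rotations about a fixed axis are trigonometric polynomials of degree at most $\ell$ in the angle, and
\begin{equation}\label{schur}
\int D_\ell(g)\,dg=0\quad(\ell\ge1),\qquad
\int D_\ell(g)_{ab}\,D_{\ell'}(g)_{a'b'}\,dg=\frac{\delta_{\ell}^{\ell'}\delta_a^{a'}\delta_b^{b'}}{2\ell+1}.
\end{equation}
Stationarity and isotropy always mean invariance of the law under time shifts and rotations. Ergodicity refers to time shifts alone. A field has \emph{finite variance} if $\Ex|X_\ell(t)|^2<\infty$ for all $\ell,t$. By \eqref{schur}, when $\ell_0\ge1$ every integrable isotropic variable is centred.

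\begin{definition}
A path $v$, or its restriction to finitely many times and multipoles, is \emph{frozen} if for each $\ell$ the columns of all the matrices $v_\ell(t)$ span a space of dimension at most $k$. Equivalently, $v_\ell(t)=F_\ell\,\xi_\ell(t)$ with $F_\ell\in E_\ell$ and $\xi_\ell(t)\in\R^{k\times k}$.
\end{definition}

The frozen paths form a closed, rotation invariant set. For $k=1$, each multipole of a frozen path is a fixed spatial pattern multiplied by a time-dependent amplitude.

\section{Spherical functional ARMA with independent innovations}\label{sec:arma}

An isotropic kernel operator acts on the $\ell$-th multipole as right multiplication by a real $k\times k$ matrix. For $k=1$ the next definition is that of \cite{cap}, with strong white noise and without identifiability constraints.

\begin{definition}
Let $Z(t)$, $t\in\Z$, be independent, identically distributed, centred and isotropic, with $\sum_\ell\Ex|Z_\ell(t)|^2<\infty$. A causal $\operatorname{SPHARMA}(p,q)$ process is the stationary solution of
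\[
X_\ell(t)-\sum_{j=1}^pX_\ell(t-j)\Phi_{\ell;j}=Z_\ell(t)+\sum_{j=1}^qZ_\ell(t-j)\Theta_{\ell;j},\qquad\ell\ge\ell_0,
\]
where $\Phi_{\ell;j},\Theta_{\ell;j}$ are the matrices of isotropic kernel operators and $\det(I-\sum_j\Phi_{\ell;j}z^j)\ne0$ for $|z|\le1$. We denote by $\cS$ the set of laws of all such processes, of all orders, and by $\cC$ its closure.
\end{definition}

For a family $\psi_j=(\psi_{\ell;j})_\ell$ of $k\times k$ matrices we write $z\psi_j=(z_\ell\psi_{\ell;j})_\ell$. A \emph{finite linear field} is
\begin{equation}\label{finite}
X(t)=(Z*\psi)(t):=\sum_{j\in\Z}Z(t-j)\psi_j ,
\end{equation}
where only finitely many $\psi_j$ are non-zero and the noise is as above, and is also bounded and band-limited.

The finite linear fields have closure $\cC$. Indeed, each multipole of a SPHARMA process is a moving average with summable coefficients, so we can truncate the multipoles, the lags and the noise, recentring the last if $\ell_0=0$. Conversely, in \eqref{finite} we can shift the lags so that they are non-negative, perturb $\psi_0$ to make it invertible, and absorb it into the noise.

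\begin{definition}
A stationary isotropic field is \emph{frozen infinitely divisible} if its restriction to any finite set of times and multipoles is infinitely divisible, with a L\'evy measure carried by frozen arrays.
\end{definition}

Stationary isotropic Gaussian fields belong to this class, since their L\'evy measure vanishes.

\section{Main results}\label{sec:main}

\subsection{SPHARMA approximations in law}

\begin{theorem}\label{th:closure}
Let $\ell_0\ge1$ and $k\ge1$. A law belongs to $\cC$ if and only if it is the law of
\begin{equation}\label{repr}
X(t)=Y(t)+\sum_{i\ge1}\sum_{j\in\Z}Z^{(i)}(t-j)\psi^{(i)}_j ,
\end{equation}
where
\begin{enumerate}
\item the $Z^{(i)}(t)$, $i\ge1$, $t\in\Z$, are independent copies of one isotropic element $Z$ of $\prod_\ell E_\ell$;
\item $\sum_{i,j}\Ex\min(1,|Z_\ell\psi^{(i)}_{\ell;j}|^2)<\infty$ for every $\ell$;
\item $Y$ is frozen infinitely divisible and independent of the $Z^{(i)}$.
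\end{enumerate}
\end{theorem}

No moments are assumed. Truncated means vanish by isotropy, so (ii) makes each coordinate of the series converge in probability, unconditionally. The Poisson sums of \cite{bb96,bb97} reappear in $Y$, but their summands must now be frozen. This is a real restriction, as the following example shows.

\begin{example}[Volatility]\label{ex:vol}
Let $k=1$, $\ell_0\ge1$, and let $a(t),b(t)$ be two different entries of $X_\ell(t)$. If the law of $X$ is in $\cC$ and has finite fourth moments, then
\begin{equation}\label{cum}
\cum\big(a(t),a(t),b(t'),b(t')\big)=\cum\big(a(t),a(t'),b(t),b(t')\big).
\end{equation}
To see this, note that the independent summands in \eqref{repr} have fourth moments and that the series converges in $L^4$, being a closed martingale. The contribution of each innovation satisfies \eqref{cum} by multilinearity. For $Y$, fourth cumulants are moments of the L\'evy measure, and $a(t)b(t')=a(t')b(t)$ on frozen arrays.

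Now let $X(t)=\sigma(t)Z(t)$, where $Z$ is an isotropic Gaussian white noise whose $\ell$-th coefficients have variance $C_\ell>0$, and $\sigma$ is an independent stationary ergodic sequence with $\Ex\sigma(0)^4<\infty$. For $t\ne t'$ the two sides of \eqref{cum} are $C_\ell^2\operatorname{Cov}(\sigma(t)^2,\sigma(t')^2)$ and $0$. So any autocorrelation in $\sigma^2$ places $X$ outside $\cC$, although $X$ is a white noise to second order.
\end{example}

\subsection{Sample anisotropy as an error bound}

Suppose that $X(1),\dots,X(N)$ are observed, and fix $n\ge\max(1,\ell_0)$ with $2n\le N$. Put $M=N-n+1$ and consider the blocks
\[
B_t=\big(X_\ell(t+j)\big)_{\ell_0\le\ell\le n,\ 1\le j\le n},\qquad t=0,\dots,M-1 .
\]
Let $\varphi_P$ be the characteristic function of $B_0$ under a law $P$, let $\gamma_n$ be the standard Gaussian measure on the space of blocks, and set
\[
\hat\varphi_u(\theta)=\frac1M\sum_{t=0}^{u-1}e^{i\langle\theta,B_t\rangle}\quad(1\le u\le M),\qquad
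S_\ell=\frac1N\sum_{t=1}^NX_\ell(t)X_\ell(t)^\top .
\]
We use three statistics:
\[
\rho_{n,N}=\inf_{P\in\cC}\|\hat\varphi_M-\varphi_P\|_{L^2(\gamma_n)},\qquad
\kappa_{n,N}^2=\frac1M\sum_{u=1}^M\Big\|\hat\varphi_u-\frac uM\hat\varphi_M\Big\|^2_{L^2(\gamma_n)},\qquad
\Delta_{n,N}^2=\sum_{\ell=\ell_0}^n|S_\ell^\circ|^2 .
\]
The first is the distance of the empirical law from $\cC$, and the second is a CUSUM statistic. The third is the \emph{sample anisotropy}, a relative of the bipolar spectra used in cosmology \cite{hs}.

\begin{theorem}\label{th:ineq}
Let $k\le2\ell_0$ and $n\ge\ell_0$. There are $C,c>0$, depending only on $n$, such that under every law in $\cC$, for all $N\ge2n$ and all $\delta,\epsilon>0$,
\begin{equation}\label{ineq}
\Prob\big(\Delta_{n,N}<\delta,\ \rho_{n,N}+\kappa_{n,N}>\epsilon\big)\le C\,(\delta/\epsilon^2)^{c}.
\end{equation}
Moreover, for each $0<b<1/2$ there is $C'$, depending only on $n$ and $b$, such that
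\begin{equation}\label{selfnorm}
\Prob\big(\rho_{n,N}+\kappa_{n,N}>K\Delta_{n,N}^{\,b}\big)\le C'K^{-2c},\qquad K>0 .
\end{equation}
\end{theorem}

\begin{remark}
The class $\cC$ contains non-ergodic fields, and $\rho_{n,N}$ alone need not be small under it. Take $X(t)=aG$ for all $t$, with $G$ an isotropic Gaussian variable. As $a\to0$, $\Delta_{n,N}$ is of order $a^2$. On the other hand $\rho_{n,N}\ge\frac12\sup_g\|\hat\varphi_M-\hat\varphi_M\circ g\|_{L^2(\gamma_n)}$, which is of order $a$. Hence \eqref{selfnorm} is false for $b>1/2$.
\end{remark}

\subsection{Tests of linearity and of stationarity}

A test is a measurable function of $X(1),\dots,X(N)$ with values in $[0,1]$. Let $\mathcal A$ be the set of laws of centred, stationary, ergodic, isotropic fields of finite variance that do not belong to $\cC$.

\begin{theorem}\label{th:test}
Let $0<\alpha<1$.
\begin{enumerate}
\item Suppose that $k\le2\ell_0$. There are constants $K_n$, depending only on $n$ and $\alpha$, such that the test which rejects when
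\begin{equation}\label{test}
\rho_{n,N}>K_n\Delta_{n,N}^{1/3}\quad\text{for some }\ell_0\le n\le N/2
\end{equation}
has rejection probability at most $\alpha$ under every law in $\cC$, for every $N$. Under every law in $\mathcal A$ it almost surely rejects for all large $N$.
\item Suppose that $k>2\ell_0$. For every $N$, a test of level $\alpha$ on $\cS$ has power at most $e\alpha$ against each stationary isotropic field carried by the multipoles with $2\ell+1\le k$. Some of these fields have their law in $\mathcal A$.
\end{enumerate}
Thus, for $\alpha<1/e$, tests of level $\alpha$ on $\cS$ that are consistent against all of $\mathcal A$ exist if and only if $k\le2\ell_0$.
\end{theorem}

The laws in $\cC$ have to be left out of the alternative. By the portmanteau theorem, any test whose rejection region is open and which has level $\alpha$ on $\cS$ also has level $\alpha$ on $\cC$.

\begin{corollary}\label{cor:change}
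Let $k\le2\ell_0$. The test \eqref{test} with $\kappa_{n,N}$ in place of $\rho_{n,N}$ has level $\alpha$ on $\cC$ for every $N$. Suppose instead that $X(t)=W(t)$ for $t\le\tau N$ and $X(t)=W'(t)$ afterwards, where $0<\tau<1$ and $W,W'$ are stationary, ergodic, isotropic fields of finite variance with different laws. Then this test almost surely rejects for all large $N$.
\end{corollary}

\begin{remark}
These results settle what can be tested; they are not yet a numerical procedure. The statistics $\kappa_{n,N}$ and $\Delta_{n,N}$ are explicit, but $\rho_{n,N}$ involves an infinite-dimensional minimization, and we have not computed the constants $K_n$. Replacing $\rho_{n,N}$ by a lower bound preserves the level. The level also holds on any subclass of $\cS$, such as the pure autoregressions, but we do not determine the closures of such subclasses.
\end{remark}

\section{Proofs}\label{sec:proofs}

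Throughout, $C$ and $c$ are positive constants that may change from line to line. We start with an elementary bound.

\begin{lemma}\label{lem:elem}
Let $\xi_s$ be finitely many independent variables with values in $[0,a]$. If $\Prob(\sum_s\xi_s\le a)\ge\alpha$, then $\sum_s\Ex\xi_s\le2a\log(e/\alpha)$.
\end{lemma}

\begin{proof}
Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\alpha/e\le\Ex\exp(-\sum_s\xi_s/a)\le\exp(-\sum_s\Ex\xi_s/2a)$.
\end{proof}

In the next proof, the use of rare innovations with long filters comes from \cite{bb96,bb97}. The extraction of the filters $\psi^{(i)}$ is a concentration-compactness argument in the sense of \cite{lions}.

\begin{proof}[Proof of Theorem \ref{th:closure}]
\emph{Sufficiency.} For a frozen, band-limited path $v$ with finite support, and $\theta$ with finitely many non-zero entries, put
\[
\cK_v(\theta)=\int\big(e^{i\langle\theta,gv\rangle}-1\big)\,dg .
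\]
Call \emph{shot noise} a field with characteristic function $\exp(\lambda\sum_s\cK_{v(\cdot-s)})$, where $\lambda>0$.

We first show that $\cC$ is stable under addition of an independent shot noise. It suffices to add it to a finite linear field $Z*\psi$. Write $v(t)=F\xi(t)$, with $F$ band-limited and $\xi$ finitely supported, and put $\chi_j=\sum_{h=1}^m\xi(j-hm)$. Let $\zeta(s)$ be independent of each other and of $Z$, equal to a Haar rotation of $F$ with probability $\lambda/m$ and to zero otherwise. Consider the finite linear field
\[
(Z+m^2\zeta)*(\psi+m^{-2}\chi)=Z*\psi+\zeta*\chi+m^{-2}Z*\chi+m^2\zeta*\psi .
\]
At a fixed time, the third term is $O(1/m)$ and the fourth is non-zero with probability $O(1/m)$. The second is independent of the first. For fixed $\theta$ and large $m$, each $\zeta(s)$ meets the support of $\theta$ through at most one of the $m$ copies of $\xi$. The characteristic function of $\zeta*\chi$ is then $\prod_s(1+\frac\lambda m\cK_{v(\cdot-s)}(\theta))^m$, which converges to that of the shot noise.

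Next we show that $\cC$ is stable under addition of an independent frozen infinitely divisible field $Y$. As $\cC$ is closed, we may take $Y$ band-limited. Let $e^{\cK}$ be its characteristic function and put
\[
\cK^{b}(\theta)=\frac1b\sum_{s\in\Z}\cK\big(\theta\one_{(s,s+b]}\big).
\]
This is the exponent of a sum of independent convolution roots of segments of $Y$. If $\theta$ is supported on $n\le b$ consecutive times, then $b-n+1$ terms of the sum equal $\cK(\theta)$. At most $2n-2$ others are non-zero, and they are bounded uniformly in $b$. So $\cK^b\to\cK$, and it suffices to treat $\cK^b$ for fixed $b$.

On the times $(0,b]$, write the L\'evy--Khintchine formula with a radial truncation. The drift, the covariance $\Sigma$ and the L\'evy measure $\nu$ are rotation invariant. By \eqref{schur} the drift vanishes, and so does the average of the compensator over rotations. Thus
\[
\cK(\theta)=-\tfrac12\langle\theta,\Sigma\theta\rangle+\int\cK_v(\theta)\,\nu(dv).
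\]
Write $\Sigma$ as a finite sum of tensors $w\otimes w$ and average over rotations. By \eqref{schur}, $\int\langle\theta,gw\rangle^2dg$ is the sum of the same expression over the parts of $w$ with a single index $(\ell,m)$, and these parts are frozen. Moreover $-\frac12\int\langle\theta,gw\rangle^2dg=\lim_{y\to0}y^{-2}\cK_{yw}(\theta)$. As for $\nu$, we can restrict it to $|v|>y$ and then approximate it by measures carried by finitely many points of its support. Hence on $(0,b]$ the exponent $\cK$ is a pointwise limit of finite sums $\sum_h\lambda_h\cK_{v_h}$ with $v_h$ frozen. By stationarity, $\cK^b$ is a pointwise limit of exponents of finite sums of independent shot noises, as required.

It remains to place the series in \eqref{repr} in $\cC$. Truncating the sums, the multipoles and the noise, we reduce to $\sum_{i\le R}Z^{(i)}*\psi^{(i)}$ with finite linear summands. On any fixed set of times and for large $m$, this has the same law as the finite linear field with noise $Z^{(1)}$ and filter $\sum_{i\le R}\psi^{(i)}_{j-im}$.

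\medskip
\emph{Necessity.} Let the finite linear fields $X^r=Z^r*\psi^r$ converge in law to $X$. We pass to subsequences without relabelling.

Let $\xi_j$ be finitely many independent isotropic elements of $E_\ell$, with sum $S$, and put $\tau=\sum_j|\xi_j|^2$. Rotating the $\xi_j$ independently does not change their joint law. Averaging over these rotations, $|S|^2$ has mean $\tau$ and second moment at most $3\tau^2$. The Paley--Zygmund inequality gives $\Prob(\tau>y)\le12\,\Prob(|S|^2>y/2)$. Therefore $\sum_j|Z^r_\ell(-j)\psi^r_{\ell;j}|^2$ is tight in $r$. Lemma \ref{lem:elem}, applied to the summands truncated at a large level, gives
\begin{equation}\label{bounded}
\sup_r\sum_j\Ex\min\big(1,|Z^r_\ell(0)\psi^r_{\ell;j}|^2\big)<\infty\qquad\text{for each }\ell .
\end{equation}

We now normalize the filters. For fixed $r$ and $\ell$, choose among the columns of all the $\psi^r_{\ell;j}$ a basis of their span of maximal volume. Complete it with zero columns to a $k\times k$ matrix $L$. By Cramer's rule, $\psi^r_{\ell;j}=L\psi'_j$, where the entries of $\psi'_j$ lie in $[-1,1]$. Replace $Z^r_\ell$ by $Z^r_\ell L$ and $\psi^r_{\ell;j}$ by $\psi'_j$; this changes none of the summands. Each non-zero column of the new noise is distributed as a column of one of the summands, so the new noise is tight. We may thus assume that the filters are uniformly bounded and that $Z^r(0)$ converges in law to an isotropic $Z$.

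Put $w_r(j)=\sum_\ell2^{-\ell}\Ex\min(1,|Z^r_\ell(0)\psi^r_{\ell;j}|^2)$, and list the integers as $j_{r,1},j_{r,2},\dots$ in non-increasing order of $w_r$. By \eqref{bounded},
\begin{equation}\label{rank}
\lim_{m\to\infty}\sup_rw_r(j_{r,m})=0 .
\end{equation}
We may assume that each difference $j_{r,m}-j_{r,m'}$ is eventually constant in $r$ or tends to $\pm\infty$. The first case defines an equivalence relation on the indices $m$. Choose one sequence $(c_{r,i})_r$ from each class, and assume that $\psi^r_{c_{r,i}+j}\to\psi^{(i)}_j$ for all $i,j$. If there are finitely many classes, $i$ ranges only over them, and the remaining $\psi^{(i)}$ are zero. Fatou's lemma and \eqref{bounded} give (ii). Let $H$ be the series in \eqref{repr}.

Let $I_{r,R}=\{u-c_{r,i}:i\le R,\ |u|\le R\}$ and define
\[
H^{r,R}(t)=\sum_{s\in I_{r,R}}Z^r(s)\psi^r_{t-s},\qquad
\tilde H^{r,R}(t)=\sum_{-j\in I_{r,R}}Z^r(t-j)\psi^r_j .
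\]
As $r\to\infty$ these converge jointly in law to
\[
\sum_{i\le R}\sum_{|u|\le R}Z^{(i)}(u)\psi^{(i)}_{t-u}\qquad\text{and}\qquad\sum_{i\le R}\sum_{|j|\le R}Z^{(i)}(t-j)\psi^{(i)}_j .
\]
Both limits tend to $H$ in probability as $R\to\infty$. So we can choose $R_r\to\infty$ such that $(H^{r,R_r},\tilde H^{r,R_r})\to(H,H)$ in law.

The remainder $Y^r=X^r-H^{r,R_r}$ is tight, isotropic and independent of $H^{r,R_r}$. Let $Y$ be a limit point; then $X$ has the law of the independent sum $H+Y$. The field $Y$ is stationary, because $Y^r$ differs from the stationary field $X^r-\tilde H^{r,R_r}$ by a term tending to zero in probability.

Finally, $Y^r$ is the sum over $s\notin I_{r,R_r}$ of the independent frozen paths $t\mapsto Z^r(s)\psi^r_{t-s}$. For fixed $t$ and $m$, the index $t-j_{r,m}$ eventually lies in $I_{r,R_r}$. By \eqref{rank}, these paths form a null array on each finite set of times and multipoles. A limit of row sums of a null array is infinitely divisible, and its L\'evy measure is the vague limit, away from the origin, of the sum of the laws of the summands \cite[Chapter 15]{kal}. Since the frozen arrays form a closed set, (iii) follows.
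\end{proof}

We turn to Theorem \ref{th:ineq}. Until the end of its proof, constants depend only on $n$; note that $k\le2n$. The first ingredient is a small-ball estimate that does not depend on the number of rotations. Estimates of this kind for log-concave measures are due to \cite{cw,nsv}. Like theirs, ours rests on a one-dimensional Remez-type inequality.

\begin{lemma}\label{lem:small}
Let $\cP$ be the real span of the products of at most two entries of the matrices $D_\ell$, $\ell\le n$, constants included. Let $g_s$ be finitely many independent Haar rotations and
\[
Q=\sum_sq_s(g_s)+\sum_{s<s'}q_{ss'}(g_s,g_{s'}),\qquad q_s\in\cP,\quad q_{ss'}\in\cP\otimes\cP .
\]
If $\Ex Q^2=1$, then $\Prob(|Q|\le y)\le Cy^c$ for all $y>0$.
\end{lemma}

\begin{proof}
Let $1,u_1,u_2,\dots$ be an orthonormal basis of the finite-dimensional space $\cP$. Consider a martingale sum $f=\Ex f+\sum_s\sum_au_a(g_s)c_{s,a}$, where $c_{s,a}$ depends only on the earlier rotations. The inequalities of Burkholder and Minkowski give
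\[
\|f-\Ex f\|_4^2\le C\sum_{s,a}\|c_{s,a}\|_4^2,\qquad\text{while}\qquad\|f-\Ex f\|_2^2=\sum_{s,a}\|c_{s,a}\|_2^2 .
\]
With constant $c_{s,a}$ this proves $\|f\|_4\le C\|f\|_2$ for sums of functions in $\cP$ of one rotation each. The coefficients $c_{s,a}$ of $Q$ are such sums, so a second application gives $\|Q\|_4\le C$. By the Paley--Zygmund inequality, $\Prob(|Q|\ge1/2)\ge p_0$ for some $p_0\in(0,1)$ depending only on $n$.

Let $h_{s,i}$, $1\le i\le m$, be further independent Haar rotations. Every rotation is a product of two half-turns. So we can write, measurably, $h_{s,i}=r_{s,i}(\pi)r'_{s,i}(\pi)$, where $r_{s,i}(\beta)$ and $r'_{s,i}(\beta)$ are the rotations by the angle $\beta$ about two axes. For $\beta\in[0,2\pi]^m$ put
\[
g_s(\beta)=g_s\prod_{i=1}^mr_{s,i}(\beta_i)r'_{s,i}(\beta_i),\qquad f(\beta)=Q\big((g_s(\beta))_s\big).
\]
For each fixed $\beta$, the variable $f(\beta)$ has the law of $Q$. At the point with $i$-th coordinate $\pi$ and the others zero we have $g_s(\beta)=g_sh_{s,i}$. The values of $f$ at these $m$ points are therefore independent, and $\Prob(\max|f|<1/2)\le(1-p_0)^m$. In each variable, $f$ is a trigonometric polynomial of degree at most $d=8n$.

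Let $p\not\equiv0$ be a trigonometric polynomial of one variable and of degree at most $d$, and let $a=1/(4d)$. Factorization gives
\[
\frac{|p(\beta)|}{\max|p|}\ge\prod_j\frac{|e^{i\beta}-z_j|}{1+|z_j|},
\]
with at most $2d$ factors. The mean over $\beta$ of $((1+|z|)/|e^{i\beta}-z|)^{1/2}$ is at most an absolute constant $C_0\ge2$. By H\"older's inequality, the mean of $|p|^{-a}$ is at most $C_0(\max|p|)^{-a}$. Integrating one variable at a time, and fixing it afterwards at the corresponding coordinate of a maximum point of $|f|$, we find that the mean of $|f|^{-a}$ is at most $C_0^m(\max|f|)^{-a}$. Fubini's theorem and Markov's inequality now give
\[
\Prob(|Q|\le y)\le(1-p_0)^m+C_0^m(2y)^a .
\]
For $y<1$, take $m=\lfloor a\log(1/y)/(2\log C_0)\rfloor$.
\end{proof}

In the next two lemmas $k\le2\ell_0$, $N\ge2n$, and $X$ is a finite linear field restricted to the multipoles $\ell\le n$. Write
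\[
X=\sum_sV_s,\qquad V_s(t)=Z(s)\psi_{t-s}.
\]
The paths $V_s$ are independent, isotropic and frozen, and only finitely many of them meet a given interval. For a path $v$ and an interval $I$, put $\cE_I(v)=N^{-1}\sum_{t\in I}|v(t)|^2$. Let $I_0=[1,N]$, $\|v\|_N^2=\cE_{I_0}(v)$ and $\cE_s=\|V_s\|_N^2$, and let $\langle\cdot,\cdot\rangle_N$ be the associated inner product. Define
\[
A_{s,\ell}=N^{-1/2}\big[V_{s,\ell}(1),\dots,V_{s,\ell}(N)\big]\in\R^{(2\ell+1)\times kN},\qquad
\Gamma_s=\bigoplus_\ell A_{s,\ell}^\top A_{s,\ell},\qquad\Gamma=\sum_s\Gamma_s .
\]
The matrix $\Gamma_s$ is positive semidefinite and is unchanged when $V_s$ is rotated. It has trace $\cE_s$ and rank at most $kn$. Hence
\begin{equation}\label{gamma}
|\Gamma_s|\le\cE_s,\qquad\sum_s\cE_s^2\le kn|\Gamma|^2,\qquad\sum_s\langle w,V_s\rangle_N^2\le C|\Gamma|\,\|w\|_N^2\quad\text{for all }w .
\end{equation}
The second bound uses $\langle\Gamma_s,\Gamma_{s'}\rangle\ge0$. The third follows by summing $(\tr BA^\top)^2\le(2\ell+1)\tr(BA^\top AB^\top)$, where $A=A_{s,\ell}$ and $B$ is the analogous matrix for $w$. For $\eta>0$ we introduce the event
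\[
G_\eta=\big\{\sqrt{kn}\,|\Gamma|\le\eta\big\}.
\]

\begin{lemma}\label{lem:aniso}
For all $\delta,\eta>0$, we have $\Prob(\{\Delta_{n,N}<\delta\}\setminus G_\eta)\le C(\delta/\eta)^c$.
\end{lemma}

\begin{proof}
Replace $V_s$ by $g_sV_s$, with independent Haar rotations $g_s$. This changes neither the joint law nor $\Gamma$. Condition on the $V_s$. Fix $\ell$, and write $d=2\ell+1$, $A_s=A_{s,\ell}$ and $D_s=D_\ell(g_s)$. Let $\Pi$ be the orthogonal projection onto the traceless symmetric matrices. Then
\[
S_\ell^\circ=\sum_sD_s(A_sA_s^\top)^\circ D_s^\top+2\sum_{s<s'}\Pi\big(D_sA_sA_{s'}^\top D_{s'}^\top\big).
\]
By \eqref{schur}, each term has mean zero in each rotation that it involves, so the terms are orthogonal in $L^2$.

Since $A_s$ has rank at most $k\le d-1$,
\[
|(A_sA_s^\top)^\circ|^2\ge(1-k/d)|A_sA_s^\top|^2\ge d^{-1}|A_sA_s^\top|^2 .
\]
For $s\ne s'$, the entries of $D_sA_sA_{s'}^\top D_{s'}^\top$ are uncorrelated with variance $|A_sA_{s'}^\top|^2/d^2$, again by \eqref{schur}. The rank of $\Pi$ is $d(d+1)/2-1\ge d^2/2$. The conditional expectation of $|S_\ell^\circ|^2$ is therefore at least
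\[
\frac1d\sum_{s,s'}|A_sA_{s'}^\top|^2=\frac1d\Big|\sum_sA_s^\top A_s\Big|^2 .
\]
It follows that some entry $Q$ of some $S_\ell^\circ$ has conditional $L^2$ norm at least $c|\Gamma|$. This entry has the form required in Lemma \ref{lem:small}, and $\Delta_{n,N}\ge|Q|$. Apply that lemma conditionally, outside $G_\eta$.
\end{proof}

The next lemma shows that on $G_\eta$ the time averages follow a law in $\cC$. This law need not be that of $X$: it is obtained by removing the responses that would have been visible in the anisotropy.

\begin{lemma}\label{lem:main}
Let $0<\eta\le1$ and suppose that $\Prob(G_\eta)\ge\alpha>0$. With $\Lambda=2\log(e/\alpha)$,
\[
\Ex\big[(\rho_{n,N}+\kappa_{n,N})^2\one_{G_\eta}\big]\le C\Lambda^4\eta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Let $V_s'=V_s\one\{\cE_s\le\eta\}$, and define $X'$, $\cE_s'$, $\Gamma_s'$, $\Gamma'$ from the $V'_s$. The bounds \eqref{gamma} hold for these too. On $G_\eta$ we have $\sum_s\cE_s^2\le\eta^2$ and $|\Gamma|\le\eta$; in particular $X=X'$ on $I_0$ and $\Gamma=\Gamma'$.

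Apply Lemma \ref{lem:elem} to the variables $\one\{\cE_s>\eta\}$ with $a=1$, and to $(\cE_s')^2$ with $a=\eta^2$. If $\Ex\Gamma'\ne0$, apply it also to $\langle\Gamma_s',\Ex\Gamma'\rangle/|\Ex\Gamma'|$, which lies in $[0,\eta]$, with $a=\eta$. We obtain
\begin{equation}\label{step1}
\sum_s\Prob\big(\cE_I(V_s)>\eta\big)\le\Lambda,\qquad\sum_s\Ex(\cE_s')^2\le\Lambda\eta^2,\qquad|\Ex\Gamma'|\le\Lambda\eta .
\end{equation}
The first bound is proved for $I=I_0$, and holds for every interval $I$ of length $N$ by stationarity. By independence, and because $\Gamma'$ has at most $knN$ rows,
\begin{equation}\label{step1b}
\Ex|\Gamma'|^2\le2\Lambda^2\eta^2,\qquad\Ex\|X'\|_N^2=\tr\Ex\Gamma'\le C\sqrt N\Lambda\eta .
\end{equation}

\emph{Step 2: concentration.} Fix $u$ and $\theta$, and let $f(x)$ be the value of $\hat\varphi_u(\theta)$ on the data $x$. Since $M\ge N/2$, its differential satisfies
\begin{equation}\label{taylor}
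|df(x)v|\le\sqrt{2n}\,|\theta|\,\|v\|_N,\qquad|f(x-v)-f(x)+df(x)v|\le n|\theta|^2\|v\|_N^2 .
\end{equation}
The Efron--Stein inequality \cite[Theorem 3.1]{blm} bounds the variance of a function of independent variables by $\sum_s\Ex|f-f_s|^2$, where $f_s$ is any function not depending on the $s$-th variable. Take $f_s=f(X'-V_s')$. Use the last bound of \eqref{gamma}, with $w$ the gradient at $X'$ of the real or imaginary part of $f$. This gives
\begin{equation}\label{step2}
\Ex|f(X')-\Ex f(X')|^2\le C|\theta|^2\,\Ex|\Gamma'|+C|\theta|^4\sum_s\Ex(\cE_s')^2\le C(1+|\theta|^4)\Lambda\eta .
\end{equation}

\emph{Step 3: restoring stationarity.} The field $X'$ is not stationary, because the truncation refers to $I_0$. We compare it with a truncation that moves with time. For a path $v$ put
\[
v^\flat(t)=v(t)\,\one\big\{\cE_{(t-N,t+N]}(v)\le4\eta\big\}.
\]
This operation commutes with shifts and rotations and preserves frozen paths. In particular $X^\flat=\sum_sV_s^\flat$ is stationary.

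For $t\in I_0$, the interval $(t-N,t+N]$ contains $I_0$ and lies in the union of $I_0-N$, $I_0$ and $I_0+N$. Suppose that $V_s^\flat(t)\ne V_s'(t)$ for some $t\in I_0$. Either $\cE_s\le\eta$ and $\cE_{(t-N,t+N]}(V_s)>4\eta$, or $\cE_s>\eta$ and $\cE_{(t-N,t+N]}(V_s)\le4\eta$. In both cases $\cE_s\le4\eta$, and $\cE_I(V_s)>\eta$ for one of the three intervals. The differences $V_s^\flat-V_s'$ are independent and isotropic, hence centred, and $|V_s^\flat(t)-V_s'(t)|\le|V_s(t)|$. By \eqref{step1},
\[
\Ex\|X^\flat-X'\|_N^2=\sum_s\Ex\|V_s^\flat-V_s'\|_N^2\le12\Lambda\eta .
\]
Let $\varphi^\flat$ be the characteristic function of a block of $X^\flat$. From \eqref{taylor} and \eqref{step1b} we get
\begin{equation}\label{step3}
\Big|\Ex f(X')-\frac uM\varphi^\flat(\theta)\Big|^2\le C|\theta|^2\Lambda\eta,\qquad
\Ex|X^\flat(1)|^2=\Ex\|X^\flat\|_N^2\le C\sqrt N\Lambda\eta .
\end{equation}

\emph{Step 4: comparison with a law in $\cC$.} Call a value $z$ of the noise \emph{ordinary} if the path $j\mapsto z\psi_j$ has $\cE_I\le4\eta$ for every interval $I$ of length $2N$. This property is rotation invariant. If $z$ is not ordinary, then $\cE_J>\eta$ for some interval $J$ of length $\lceil N/2\rceil$, and $J$ is contained in at least $N/2$ intervals of length $N$. The first sum in \eqref{step1} is the expected number of intervals of length $N$ on which $j\mapsto Z(0)\psi_j$ has $\cE_I>\eta$. Therefore
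\[
p:=\Prob\big(Z(0)\text{ is not ordinary}\big)\le2\Lambda/N .
\]

Write $V_s^\flat=U_s+R_s$, where $U_s=V_s$ and $R_s=0$ if $Z(s)$ is ordinary, while $U_s=0$ otherwise. Then $U=\sum_sU_s$ is a finite linear field. Independently of $U$, replace each $R_s$ by a sum of a Poisson number, with mean one, of independent copies, and sum over $s$. The resulting field $Y$ is frozen infinitely divisible. By Theorem \ref{th:closure}, the law $P$ of $U+Y$ belongs to $\cC$.

Let $\theta$ act on the times $1,\dots,n$, and put $a_s=\Ex e^{i\langle\theta,U_s\rangle}$ and $r_s=\Ex e^{i\langle\theta,R_s\rangle}-1$. At most one of $U_s$ and $R_s$ is non-zero, so
\[
\varphi^\flat(\theta)=\prod_s(a_s+r_s),\qquad\varphi_P(\theta)=\prod_sa_se^{r_s},
\]
and all factors have modulus at most one. Let $b_s=\sum_{t=1}^n\Ex|V_s^\flat(t)|^2$. As $U_s$ and $R_s$ are centred, $|1-a_s|\le|\theta|^2b_s/2$ and $|r_s|\le\min(2p,|\theta|^2b_s/2)$. Since $\operatorname{Re}r_s\le0$,
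\[
|a_s+r_s-a_se^{r_s}|\le|r_s||1-a_s|+\tfrac12|r_s|^2\le2p|\theta|^2b_s .
\]
Now $\sum_sb_s=n\Ex|X^\flat(1)|^2$, so \eqref{step3} yields
\begin{equation}\label{step4}
|\varphi^\flat(\theta)-\varphi_P(\theta)|\le C|\theta|^2\Lambda^2\eta/\sqrt N .
\end{equation}

Combine \eqref{step2}, \eqref{step3} and \eqref{step4}, and integrate over $\theta$. As $X=X'$ on $G_\eta$, we obtain for every $u$
\[
\Ex\Big[\big\|\hat\varphi_u-\tfrac uM\varphi_P\big\|_{L^2(\gamma_n)}^2\one_{G_\eta}\Big]\le C\Lambda^4\eta .
\]
The case $u=M$ bounds $\rho_{n,N}$. Averaging over $u$ and using the triangle inequality bounds $\kappa_{n,N}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ineq}]
The three statistics are continuous functions of finitely many coefficients, so the event in \eqref{ineq} is open. By the portmanteau theorem it suffices to consider finite linear fields. Since $\rho_{n,N}+\kappa_{n,N}\le4$, we may assume $\epsilon\le4$. Enlarging $C$, we may also assume that $y:=\delta/\epsilon^2\le1/256$.

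Take $\eta=\epsilon^2\sqrt y\le1$. By Lemma \ref{lem:aniso}, the part of the event outside $G_\eta$ has probability at most $Cy^{c/2}$. If $\Prob(G_\eta)<\sqrt y$, this is enough. Otherwise apply Lemma \ref{lem:main} with $\alpha=\sqrt y$. By Markov's inequality, the part inside $G_\eta$ has probability at most $C\sqrt y\,\log^4(e/\sqrt y)$. This proves \eqref{ineq}.

For \eqref{selfnorm} we may assume $K\ge4$, so that the event forces $\Delta_{n,N}<1$. Letting $\delta\to0$ in \eqref{ineq} shows that its intersection with $\{\Delta_{n,N}=0\}$ is null. For $j\ge0$, its intersection with $\{2^{-j-1}\le\Delta_{n,N}<2^{-j}\}$ has probability at most
\[
C\big(2^{2b}K^{-2}2^{-j(1-2b)}\big)^c .
\]
Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:test} (i) and Corollary \ref{cor:change}]
Choose $K_n$ so that the right side of \eqref{selfnorm}, with $b=1/3$, is at most $\alpha2^{-n}$. A union bound gives the level of both tests.

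Let $X$ have law $P_1\in\mathcal A$. There is an $n$ for which
\[
\rho_n:=\inf_{P\in\cC}\|\varphi_{P_1}-\varphi_P\|_{L^2(\gamma_n)}>0 .
\]
Indeed, convergence in $L^2(\gamma_n)$ of characteristic functions to a characteristic function implies convergence in law. If all $\rho_n$ vanished, every block law of $P_1$ would be a limit of block laws of $\cC$. Stationarity and a diagonal argument would then give $P_1\in\cC$.

Fix such an $n$. By the ergodic theorem, Fubini's theorem and dominated convergence, $\hat\varphi_M\to\varphi_{P_1}$ in $L^2(\gamma_n)$ almost surely, so $\rho_{n,N}\to\rho_n$. Also $S_\ell\to\Ex X_\ell(0)X_\ell(0)^\top$, which is a multiple of the identity by \eqref{schur}. Hence $\Delta_{n,N}\to0$, and \eqref{test} holds for all large $N$.

In the setting of the corollary, apply the ergodic theorem to $W$ and $W'$ separately. Almost surely $\Delta_{n,N}\to0$ and
\[
\kappa_{n,N}^2\to\|\varphi_W-\varphi_{W'}\|_{L^2(\gamma_n)}^2\int_0^1\big(\min(y,\tau)-y\tau\big)^2dy .
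\]
The limit is positive for some $n$, since the two laws differ.
\end{proof}

The power bound in the last proof is the argument of Bickel and B\"uhlmann. What we add is that it survives isotropy when a multipole has no more directions than the field has components.

\begin{proof}[Proof of Theorem \ref{th:test} (ii)]
Let $F_\ell=[I_{2\ell+1},0]$ if $2\ell+1\le k$, and $F_\ell=0$ otherwise. Any path $w$ carried by these multipoles can be written as $w(t)=F\xi(t)$, by completing $w_\ell(t)$ with zero rows. Fix $w$ and a large $q$, and consider the $\operatorname{SPHARMA}(0,q)$ process with $\Theta_j=\xi(j)$. With $g$ a Haar rotation, let its noise be $gF$ with probability $q^{-1}$, $-q\,gF$ with probability $q^{-2}$, and zero otherwise. This noise is centred and isotropic.

The sample depends on $Z(s)$ for $1-q\le s\le N$. With probability
\[
\pi_q=(q-N+1)\,q^{-1}\big(1-q^{-1}-q^{-2}\big)^{q+N-1}\longrightarrow1/e ,
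\]
exactly one of these is non-zero, it is of the first type, and its time $s$ lies in $[N-q,0]$. On this event the sample is $(gw(t-s))_{t=1}^N$, with $s$ uniform and $g$ Haar. A test $\phi$ of level $\alpha$ on $\cS$ therefore satisfies
\[
\alpha\ge\pi_q\,\Ex\phi\big((gw(t-s))_{t=1}^N\big).
\]
Integrate in $w$ against the law of a stationary isotropic field $W$, and let $q\to\infty$. This gives $\Ex\phi(W)\le e\alpha$.

It remains to find such a $W$ with law in $\mathcal A$. Let $G(t)$ be a vector of $2\ell_0+1$ independent standard Gaussian autoregressions of order one, with coefficient $1/2$. Let the first column of $W_{\ell_0}(t)$ be $G(t)/|G(t)|$, and let all other coefficients vanish. Then $W$ is bounded, centred, stationary, ergodic and isotropic. Its values are not independent, since $\Ex\langle W(0),W(1)\rangle>0$.

The uniform law on a unit sphere is not a convolution of two non-degenerate laws. If it were, we would have $|a+b|=1$ for all $a,b$ in the two supports, and hence $\langle a-a',b-b'\rangle=0$. The projections of a uniform vector on two non-trivial orthogonal complements would then be independent. This is impossible, because their squared norms add up to one and are not constant.

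Suppose now that finite linear fields converge in law to $W$, and let $\sum_j\xi^r_j(t)$ be the relevant column of the $r$-th one, where $\xi^r_j(t)$ is the term of lag $j$. Put $\disp(\xi)=\Ex\min(1,|\xi-\xi'|)$, with $\xi'$ an independent copy of $\xi$. Convolution factors of a tight sequence are tight after translation. The previous paragraph therefore implies
\[
\epsilon_r:=\max_J\ \min\Big\{\disp\Big(\sum_{j\le J}\xi^r_j(0)\Big),\ \disp\Big(\sum_{j>J}\xi^r_j(0)\Big)\Big\}\longrightarrow0 .
\]
For large $r$ there is a first index $J_r$ with $\disp(\sum_{j\le J_r}\xi^r_j(0))>\epsilon_r$. The sums over $j<J_r$ and over $j>J_r$ then both have dispersion at most $\epsilon_r$. So at each time the column equals $\xi^r_{J_r}(t)$ plus a constant, up to a term tending to zero in probability. The variables $\xi^r_{J_r}(t)$, $t\in\Z$, are independent, and hence so are the $W(t)$. This contradiction shows that the law of $W$ is not in $\cC$.
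\end{proof}

\begin{thebibliography}{99}
\bibitem{bm} P. Baldi and D. Marinucci. Some characterizations of the spherical harmonics coefficients for isotropic random fields. \emph{Statist. Probab. Lett.} 77 (2007), 490--496.
\bibitem{bmp} A. Berg, T. McMurry and D. N. Politis. Testing time series linearity: traditional and bootstrap methods. \emph{Handbook of Statistics} 30 (2012), 27--42.
\bibitem{bb96} P. J. Bickel and P. B\"uhlmann. What is a linear process? \emph{Proc. Natl. Acad. Sci. USA} 93 (1996), 12128--12131.
\bibitem{bb97} P. J. Bickel and P. B\"uhlmann. Closure of linear processes. \emph{J. Theoret. Probab.} 10 (1997), 445--479.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{cap} A. Caponera. SPHARMA approximations for stationary functional time series on the sphere. \emph{Stat. Inference Stoch. Process.} 24 (2021), 609--634. arXiv:2009.13189.
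\bibitem{cdv} A. Caponera, C. Durastanti and A. Vidotto. LASSO estimation for spherical autoregressive processes. \emph{Stochastic Process. Appl.} 137 (2021), 167--199.
\bibitem{cm} A. Caponera and D. Marinucci. Asymptotics for spherical functional autoregressions. \emph{Ann. Statist.} 49 (2021), 346--369.
\bibitem{cmv} A. Caponera, D. Marinucci and A. Vidotto. Multi-scale CUSUM tests for time dependent spherical random fields. arXiv:2305.01392.
\bibitem{cw} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8 (2001), 233--248.
\bibitem{cdz} Y. Cui, H. Dette and Z. Zhou. Model specification test for stationary functional time series. arXiv:2609.27182.
\bibitem{hs} A. Hajian and T. Souradeep. Measuring the statistical isotropy of the cosmic microwave background anisotropy. \emph{Astrophys. J.} 597 (2003), L5--L8.
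\bibitem{hinich} M. J. Hinich. Testing for Gaussianity and linearity of a stationary time series. \emph{J. Time Series Anal.} 3 (1982), 169--176.
\bibitem{im} R. Ibragimov and U. K. M\"uller. $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28 (2010), 453--468.
\bibitem{kal} O. Kallenberg. \emph{Foundations of Modern Probability}, 2nd edition. Springer, 2002.
\bibitem{lions} P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 1 (1984), 109--145.
\bibitem{mp} D. Marinucci and G. Peccati. \emph{Random Fields on the Sphere}. Cambridge University Press, 2011.
\bibitem{nsv} F. Nazarov, M. Sodin and A. Volberg. The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. arXiv:math/0108212.
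\bibitem{srg} T. Subba Rao and M. M. Gabr. A test for linearity of stationary time series. \emph{J. Time Series Anal.} 1 (1980), 145--158.
\end{thebibliography}

\end{document}
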